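\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\diag}{{\rm diag}}
\newcommand{\col}{{\rm col}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\trel}{t_{\rm rel}}
\def\qed{\hfill\rule{.1in}{.1in}}

\begin{document}

\title{The Gain Mismatch Tolerated by a Step-Size-Free\\ Distributed Least Squares Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed least squares algorithm of Wang, Zhou, Mou and Corless converges for all data, with no small step size, when its local gains satisfy a matrix inequality. This inequality turns out to force the product of gain and degree to have one value $g$ at all agents. We determine how far from equal these products may be. The answer is governed by a Poisson equation on the network. On every weighted network with normalized self-weights, the relative mismatch tolerated for all data is $\min\{1,(1+c/g)/\tmix\}$ up to absolute constants, where $c$ is the consensus parameter of the algorithm and $\tmix$ is the mixing time. Beyond this level, one equation in two unknowns per agent can cause divergence. For slowly mixing networks we also find the asymptotically exact threshold. On a ring of $m$ agents it is $\frac{9\sqrt3}{4}(1+c/g)m^{-2}$.
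\end{abstract}

\section{Introduction}

Agents that each hold a few rows of a linear equation can solve it by exchanging estimates with their neighbors. When the equation is consistent, projections make a step size unnecessary \cite{MLM}. Least squares solutions of inconsistent equations can be computed by saddle-point flows \cite{WE,GC,LLAS} or by gradient tracking \cite{YGQYW}, but in discrete time these methods need a step size that suits the data. Wang, Zhou, Mou and Corless \cite{WZMC} removed this need by making each agent's update implicit in its own state. Their algorithm gives agent $i$ a gain $\kappa_i$. It converges for all data if the gains satisfy a matrix inequality, and they show that the reciprocals of the weighted degrees, $\kappa_i=1/d_i$, do so.

That inequality appears to leave the agents a choice of gains. We show below that it holds only when $\kappa_id_i$ is the same at every agent. It therefore excludes a common gain on an irregular network, a rounded gain, and a gain computed from an outdated list of neighbors. This raises the question of whether the equality is a need of the proof or of the algorithm, and how accurately it has to hold.

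Unequal step sizes have been studied for explicit methods. The sufficient conditions in \cite{XZSX,NOSU,MJK} restrict the step sizes through the spectral properties of the network and the curvature of the costs. The method of \cite{LSY} lets each agent take any step below a bound set by its own curvature. All of these conditions involve the data, so they give nothing when the data are unrestricted, which is the setting the algorithm of \cite{WZMC} was designed for. We know of no convergence or divergence result for that algorithm with unequal products $\kappa_id_i$.

The contribution of this paper is to identify what decides convergence for all data. It is a potential $\psi$, obtained by solving a Poisson equation whose source is the mismatch. We prove convergence when $\psi$ is small and divergence when it has a high peak. The two bounds match up to absolute constants on every network and for every pattern of mismatch applied with both signs. For the worst pattern the tolerance is set by the mixing time, and not by the spectral gap. A third result gives the exact threshold in the limit of slow mixing. The proofs start from the reduction to a quadratic eigenvalue problem in \cite{WZMC}. They borrow two classical ideas: multipliers of Popov type \cite{Khalil}, here with a different slope at each agent, and correctors that solve a Poisson equation \cite{KV}.

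Section 2 recalls the algorithm and states the problem, and Section 3 introduces the potential. The main results are in Section 4 and are proved in Section 5. Section 6 gives examples and Section 7 concludes. Three lemmas and two corollaries are proved in the Appendix.

\smallskip
\noindent\emph{Notation}: A prime denotes the transpose, a star the conjugate transpose, and ${\bf 1}$ the vector of ones. The Euclidean norm is $|\cdot|$. The maximum norm and its induced matrix norm are $\|\cdot\|_\infty$. A vector in $\mathbb R^m$ is identified with the diagonal matrix having the same entries, so products of vectors are entrywise. An $m\times m$ matrix acts on $\col\{u_1,\dots,u_m\}$, $u_i\in\mathbb C^n$, through its Kronecker product with $I_n$. We write $X\asymp Y$ when $X/Y$ lies between two positive absolute constants.

\section{Problem Formulation}

There are $m\ge2$ agents. Agent $i$ holds $A_i\in\mathbb R^{n_i\times n}$ and $b_i\in\mathbb R^{n_i}$, and all agents seek a common minimizer of $\sum_i|A_ix-b_i|^2$. The network is a connected undirected graph with a symmetric nonnegative weight matrix $W=[w_{ij}]$. Let $d_i=\sum_jw_{ij}$ and $D=\diag\{d_1,\dots,d_m\}$. The weights between distinct agents are arbitrary. Each agent chooses its self-weight as the sum of its other weights, so that
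\begin{equation}\label{lazy}
w_{ii}=d_i/2 .
\end{equation}

Given $c\ge0$, $\bar c>0$ and gains $\kappa_i>0$, the update of \cite{WZMC} is
\begin{align}
x_i(t+1)&=x_i(t)-\bar c\kappa_iA_i'\big[A_ix_i(t+1)-b_i\big]
-\kappa_i\sum_jw_{ij}\big[z_i(t+1)-z_j(t)\big]\nonumber\\
&\qquad-c\kappa_i\sum_jw_{ij}\big[x_i(t+1)-x_j(t)\big],\label{xup}\\
z_i(t+1)&=z_i(t)+\kappa_i\sum_jw_{ij}\big[x_i(t+1)-x_j(t)\big].\label{zup}
\end{align}
Its equilibria are the solutions of the Lagrange conditions of the problem \cite{WZMC}. They exist and do not depend on the gains, and at each of them all $x_i$ equal one least squares solution.

Fix $W$, $c$ and the gains. We call the update \emph{unconditionally convergent} if, for every $n$, all $A_i$ and $b_i$, every $\bar c>0$ and every initial state, all $x_i(t)$ converge exponentially to the same least squares solution. We say that it \emph{admits divergent data} if there are rows $A_i\in\mathbb R^{1\times2}$, together of rank two, with the following property: for all sufficiently large $\bar c$ and all $b_i$, the estimates are unbounded from almost every initial state. Since $\bar c$ can be absorbed in the data, one may equally fix $\bar c$ and scale up the rows. The \textbf{problem} is to determine which gains give unconditional convergence.

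\section{The Potential of the Gains}

Let $\mathcal K=\diag\{\kappa_1,\dots,\kappa_m\}$ and $\alpha_i=\kappa_id_i$. The convergence theorem of \cite{WZMC} assumes
\begin{equation}\label{old}
D\mathcal KD-W\mathcal KW\ge0 .
\end{equation}

\begin{proposition}\label{rigid}
Inequality \eqref{old} holds if and only if $\alpha_1=\dots=\alpha_m$.
\end{proposition}

\noindent\emph{Proof.} Call the matrix $X$. Since $W{\bf 1}=D{\bf 1}$, we have ${\bf 1}'X{\bf 1}=0$. If $X\ge0$, this gives $0=X{\bf 1}=(D-W)\alpha$, and $\alpha$ is constant by connectivity. If $\alpha$ is constant, then $X=\alpha_1D^{1/2}[I-(D^{-1/2}WD^{-1/2})^2]D^{1/2}\ge0$. \qed

\medskip
To measure the departure from equality, put
\[
P=D^{-1}W,\qquad \Delta=I-P,\qquad \pi_i=d_i\Big/\sum_jd_j .
\]
We use the mean $\av{v}=\sum_i\pi_iv_i$, the inner product $\ip uv=\sum_i\pi_iu_i^*v_i$ and its norm $\|\cdot\|$. In this inner product $\Delta$ is self-adjoint, and $0\le\Delta\le I$ by \eqref{lazy}. Hence
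\[
\cE(u):=\ip u{\Delta u}=\tfrac12\sum_{i,j}\pi_iP_{ij}|u_i-u_j|^2\ \ge\ \|\Delta u\|^2 .
\]
Let $\trel\ge1$ be the reciprocal of the smallest nonzero eigenvalue of $\Delta$. Let $\tmix$ be the first $t$ at which every row of $P^t$ is within $1/4$ of $\pi'$ in total variation. The matrix $Z=\sum_{t\ge0}(P^t-{\bf 1}\pi')$ satisfies $\Delta Ze=e-\av e{\bf 1}$ and $\av{Ze}=0$ for every $e$.

Define the harmonic mean $\alpha_0$ and the \emph{mismatch} $f$ by
\[
\alpha_0=1/\av{\alpha^{-1}},\qquad f_i=1-\alpha_0/\alpha_i .
\]
Then $\av f=0$. The \emph{potential} of the gains is $\psi=Zf$, the solution of
\begin{equation}\label{poisson}
\Delta\psi=f,\qquad \av\psi=0 .
\end{equation}
It does not change when all gains are multiplied by one constant. Finally, set
\begin{equation}\label{theta}
(\Delta_\psi u)_i=\sum_jP_{ij}\psi_j(u_i-u_j),\qquad
\theta(\psi)=\max_{\phi}\frac{\|\Delta\phi\|^2+2\ip{\Delta_\psi\phi}{\Delta\phi}}{\cE(\phi)},
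\end{equation}
where $\phi$ ranges over the nonconstant vectors in $\mathbb R^m$. Computing $\theta(\psi)$ is a symmetric generalized eigenvalue problem of size $m-1$.

\section{Main Results}

The first theorem applies to arbitrary positive gains.

\begin{theorem}\label{T1}
Let $a=\max_i\alpha_i$.
\begin{itemize}
\item[(a)] If $\|\psi\|_\infty\le\frac1{250}(1+c/a)$, the update is unconditionally convergent.
\item[(b)] If $\psi_j>\frac32+c/\alpha_j$ for some agent $j$, the update admits divergent data.
\end{itemize}
\end{theorem}

The second theorem locates the threshold precisely when the mismatch is small.

\begin{theorem}\label{T2}
Let $\varrho=(1+\|\psi\|_\infty)\|f\|_\infty\sqrt{\trel}$, and suppose that $\varrho\le10^{-4}$.
\begin{itemize}
\item[(a)] If $\theta(\psi)<(1-13\sqrt\varrho)(2+c/\alpha_0)$, the update is unconditionally convergent.
\item[(b)] If $\theta(\psi)>(1+13\sqrt\varrho)(2+c/\alpha_0)$, the update admits divergent data.
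\end{itemize}
\end{theorem}

To express these results as tolerances, fix a nominal value $g>0$; the choice recommended in \cite{WZMC} is $g=1$. For a pattern $e\in[-1,1]^m$ and an amplitude $\delta$, consider the gains
\begin{equation}\label{pattern}
\kappa_i=\frac{g}{d_i(1-\delta e_i)} .
\end{equation}
Let $\delta^*(e)$ be the supremum of those $r\in[0,1/2]$ for which the update is unconditionally convergent whenever $|\delta|\le r$. The \emph{tolerance} of the network is $\delta^*=\inf_e\delta^*(e)$.

\begin{corollary}\label{C1}
For every network, every $c\ge0$, every $g>0$ and every pattern $e$,
\[
\min\Big\{\frac12,\ \frac{1+c/g}{1000\,\|Ze\|_\infty}\Big\}\le\delta^*(e)\le
\min\Big\{\frac12,\ \frac{9(1+c/g)}{4\,\|Ze\|_\infty}\Big\},
\]
where a quotient with zero denominator is read as $+\infty$. Moreover,
\[
\delta^*\asymp\min\Big\{1,\ \frac{1+c/g}{\tmix}\Big\}.
\]
\end{corollary}

Thus every network tolerates some mismatch, but no positive mismatch is tolerated by all networks, whatever the value of $c$. A good spectral gap does not suffice: on bounded-degree expanders, with $c$ and $g$ fixed, the tolerance has order $1/\log m$. The corollary also gives a use for $c$, whose design is left open in \cite{WZMC}. The tolerance grows linearly with $c$ until it reaches a constant.

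For amplitudes $\delta=O(1/\tmix)$ one has $\varrho=O(\tmix^{-1/2})$, because $\trel\le\|Z\|_\infty\le4\tmix$ (see the proof of Corollary \ref{C1}). So, for fixed $c$ and $g$, Theorem \ref{T2} is asymptotically exact at the scale of the tolerance along any sequence of networks with $\tmix\to\infty$. On rings the constant can be evaluated.

\begin{corollary}\label{C2}
On the ring of $m$ agents with equal edge weights, for fixed $c\ge0$ and $g>0$,
\[
\lim_{m\to\infty}m^2\delta^*=\frac{9\sqrt3}{4}\Big(1+\frac cg\Big).
\]
\end{corollary}

Both corollaries are proved in the Appendix.

\section{Proof of Theorems \ref{T1} and \ref{T2}}

Let $H$ be the block diagonal matrix with blocks $\bar cA_i'A_i/d_i$. Divide \eqref{xup} and \eqref{zup} by $\alpha_i$. The deviation $y$ of $\col\{x,z\}$ from an equilibrium then satisfies $y(t+1)=Qy(t)$, where
\[
Q=I-G^{-1}N,\qquad
G=\begin{bmatrix}\alpha^{-1}+H+cI&I\\-I&\alpha^{-1}\end{bmatrix},\qquad
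N=\begin{bmatrix}H+c\Delta&\Delta\\-\Delta&0\end{bmatrix}.
\]
The matrix $G$ is invertible because $\re\ip y{Gy}>0$ for $y\ne0$. Define
\[
M(s)=(sI+\Delta)\alpha(sI+\Delta)+s^2\alpha^{-1}+cs(sI+\Delta)=s^2B+sC+S,
\]
whose coefficients are the self-adjoint matrices
\[
B=\alpha+\alpha^{-1}+cI,\qquad C=\alpha\Delta+\Delta\alpha+c\Delta,\qquad S=\Delta\alpha\Delta .
\]
The following facts are obtained in \cite{WZMC} within a lemma that assumes \eqref{old}. We need them for all positive gains, so the Appendix includes a proof.

\begin{lemma}\label{L1}
\begin{itemize}
\item[(a)] A number $\lambda=1+s\ne1$ is an eigenvalue of $Q$ if and only if
\begin{equation}\label{qep}
\big(M(s)+\lambda sH\big)u=0
\end{equation}
for some $u\ne0$. In that case $u$ is the $x$-part of an eigenvector.
\item[(b)] The number $-1$ is not an eigenvalue of $Q$.
\item[(c)] The eigenvalue $1$ is semisimple, and its multiplicity does not depend on the gains.
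\end{itemize}
\end{lemma}

We use the abbreviations
\[
a=\max_i\alpha_i,\quad \gamma=1+\frac ca,\quad p=\|\psi\|_\infty,\quad
\sigma=\|f\|_\infty,\quad \nu=\frac{\max_i|\alpha_i-\alpha_0|}{a}.
\]
The identity $\alpha_i-\alpha_0=\alpha_if_i$, equation \eqref{poisson}, and the fact that $\sum_{j\ne i}P_{ij}=1/2$ give
\begin{equation}\label{basic}
\nu\le1,\qquad \max_if_i\le\nu\le\sigma\le p,\qquad \|\Delta_\psi u\|^2\le p^2\cE(u).
\end{equation}
The last bound is the Cauchy--Schwarz inequality applied at each agent. Put
\[
q(u)=\ip u{Su}+2\re\ip{\Delta_\psi u}{\alpha\Delta u},\qquad
\Theta=\max_\phi\frac{q(\phi)}{\cE(\phi)},
\]
with $\phi$ as in \eqref{theta}. Splitting $u$ into coordinates and into real and imaginary parts shows that $q(u)\le\Theta\,\cE(u)$ for all $u$. By \eqref{basic},
\begin{equation}\label{Thetabounds}
\Theta\le a(1+2p),\qquad |\Theta-\alpha_0\theta(\psi)|\le a\nu(1+2p).
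\end{equation}

The potential enters through the product rule $\Delta(\psi u)=fu+\Delta_\psi u$. We have
\begin{align}
\ip u{Cu}&=(c+2\alpha_0)\cE(u)+2\re\ip{fu}{\alpha\Delta u},\label{Cform}\\
\ip{\psi u}{Su}&=\ip{fu}{\alpha\Delta u}+\ip{\Delta_\psi u}{\alpha\Delta u}.\nonumber
\end{align}
Eliminating the term that contains $f$ yields
\begin{equation}\label{key}
(c+2\alpha_0)\cE(u)-q(u)=\ip u{Cu}-\ip u{Su}-2\re\ip{\psi u}{Su}.
\end{equation}
This identity underlies both of the next two lemmas.

\begin{lemma}\label{L2}
If $\Theta>c+2\alpha_0$, the update admits divergent data.
\end{lemma}

\begin{lemma}\label{L3}
Suppose that $\nu\le\gamma/4$ and $p\nu\le\gamma/100$. If, for some data, $Q$ has an eigenvalue $\lambda\ne1$ with $|\lambda|=1$, then
\begin{equation}\label{master}
c+2\alpha_0\le\Theta+a\big(2\chi+114\,p\nu+8\sqrt{\gamma p\nu}\big)
\end{equation}
for a number $\chi\le p$. If $\sigma\le1/2$, this number also satisfies $\chi\le20\,p\sigma\sqrt{\trel}$.
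\end{lemma}

\medskip\noindent\emph{Deformation to equal gains.}
For $0\le r\le1$, let $\alpha_i^{(r)}=\alpha_0/(1-rf_i)$. These products are positive because $f_i<1$. They are equal at $r=0$ and are the given ones at $r=1$. Their harmonic mean is $\alpha_0$, their mismatch is $rf$, their potential is $r\psi$, and their maximum is at most $a$.

Fix the data, and suppose that for every $r$ the only eigenvalue of $Q$ on the unit circle is $1$. By Lemma \ref{L1}(c), the characteristic polynomial is a fixed power of $\lambda-1$ times a monic polynomial that is continuous in $r$ and has no zero on the circle. Lemma 1(a) of \cite{WZMC} states that under \eqref{old} every eigenvalue of $Q$ has modulus at most one. By Proposition \ref{rigid}, this applies at $r=0$. The zeros of the second factor thus lie in the open unit disc at $r=0$, and by continuity also at $r=1$. Since the eigenvalue $1$ is semisimple, $Q^t$ converges exponentially to a projection onto $\ker(Q-I)$. Every trajectory then converges exponentially to an equilibrium. To prove unconditional convergence, it therefore suffices to exclude eigenvalues $\lambda\ne1$ of modulus one along the deformation.

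\medskip\noindent\emph{Proof of Theorem \ref{T1}.}
(a) The hypothesis $p\le\gamma/250$ persists along the deformation, and by \eqref{basic} it implies the hypotheses of Lemma \ref{L3}. Note that $c+2\alpha_0-a\ge a(\gamma-2\nu)$. If there were an eigenvalue $\lambda\ne1$ of modulus one, then \eqref{basic}, \eqref{Thetabounds} and \eqref{master} would give
\[
\gamma\le120\,p+8\sqrt{\gamma p}\le\Big(\frac{120}{250}+\frac8{\sqrt{250}}\Big)\gamma<\gamma ,
\]
which is impossible.

(b) Let $\phi$ be the indicator of agent $j$. Then $\psi\phi=\psi_j\phi$, $\ip\phi{C\phi}=\pi_j(\alpha_j+c/2)$, and $\ip\phi{S\phi}\ge\pi_j\alpha_j/4$. The right side of \eqref{key} at $u=\phi$ is therefore at most
\[
\pi_j\big[\alpha_j+c/2-(1+2\psi_j)\alpha_j/4\big]<0 .
\]
Hence $\Theta>c+2\alpha_0$, and Lemma \ref{L2} applies. \qed

\medskip\noindent\emph{Proof of Theorem \ref{T2}.}
Write $\Lambda=2+c/\alpha_0$. Since $\varrho\le10^{-4}$, we have
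\[
\nu\le\sigma\le\varrho,\qquad p\nu\le\varrho,\qquad \nu(1+2p)\le2\varrho,\qquad
a\le2\alpha_0,\qquad\gamma\le\Lambda .
\]
In case (b), \eqref{Thetabounds} gives $\Theta\ge\alpha_0(\theta(\psi)-4\varrho)>\alpha_0\Lambda=c+2\alpha_0$, and Lemma \ref{L2} applies.

For (a), the hypotheses of Lemma \ref{L3} hold and $\chi\le20\varrho$. An eigenvalue $\lambda\ne1$ of modulus one would give $\Lambda\le\theta(\psi)+2(156\varrho+8\sqrt{\Lambda\varrho})$. As $\Lambda\ge2$, this implies
\[
\theta(\psi)\ge\big(1-156\varrho-8\sqrt{2\varrho}\big)\Lambda\ge(1-13\sqrt\varrho)\Lambda,
\]
contrary to the hypothesis. It remains to check that the hypothesis persists along the deformation. There $\Lambda$ is constant and $\varrho$ is at most its value at $r=1$. The function $\theta$ is a maximum of affine functions of $\psi$, and $\theta(0)\le1$. Hence $\theta(r\psi)\le\max\{1,\theta(\psi)\}<(1-13\sqrt\varrho)\Lambda$. \qed

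\medskip\noindent\emph{Remark.}
Only the gains in \eqref{zup} need to be matched. Replace the gains in \eqref{xup} by arbitrary positive numbers. This changes the term $\alpha^{-1}$ in $B$, and in the upper left block of $G$, into another positive diagonal matrix. Lemma \ref{L1} is unaffected, and the proof of \eqref{master} with $\chi\le p$ uses only that $B$ is diagonal and $B\ge\alpha+cI$. After deforming these gains as well, we find that Theorem \ref{T1}(a) still holds, with $a$ and $\psi$ computed from \eqref{zup} alone.

\section{Examples}

Consider a path of $m=2k+1\ge3$ agents, labeled $-k,\dots,k$, with unit edge weights. Then $d_i=4$ in the interior and $d_i=2$ at the ends. Give all agents the same gain $\kappa$. For $\kappa=1/4$, only the two end agents depart from the choice recommended in \cite{WZMC}. The mismatch is $1/m$ in the interior and $(2-m)/m$ at the ends, and substitution in \eqref{poisson} verifies that
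\[
\psi_i=\frac{(m-1)^2+2}{6m}-\frac{2i^2}{m}.
\]
By Theorem \ref{T1}(b), applied to the middle agent, the update admits divergent data whenever
\[
\frac{(m-1)^2+2}{6m}>\frac32+\frac c{4\kappa}.
\]
For $c=0$ this holds for all odd $m\ge11$, however small $\kappa$ is. The data are simple: the middle agent holds the row $[-\epsilon\ \ 1]$ for a small $\epsilon>0$, and every other agent holds a multiple of $[0\ \ 1]$. On the other hand $\|\psi\|_\infty\le m/2$, so Theorem \ref{T1}(a) gives unconditional convergence when $c\ge500\kappa m$. On a long path, a common gain therefore requires $c$ of order $\kappa m$, and this order suffices.

The pattern of the mismatch matters as much as its size. On the ring with equal edge weights,
\begin{equation}\label{Zring}
Z_{ij}=\frac{2l(l-m)}m+\frac{m^2-1}{3m},\qquad l=(j-i)\bmod m .
\end{equation}
Fix $c$ and $g$ and apply Corollary \ref{C1}. If $m$ is even and the errors alternate in sign, then $Ze=e$, and a constant amplitude is tolerated. If a single agent is miscalibrated, then $\|Ze\|_\infty=(m^2-1)/(3m)$, and the tolerated amplitude has order $1/m$. The worst pattern brings it down to the order $1/m^2$ of Corollary \ref{C2}.

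\section{Conclusion}

The algorithm of \cite{WZMC} needs no knowledge of the data, but this relies on the products $\kappa_id_i$ agreeing across the network. For fixed $c$, the relative accuracy required is the inverse of the mixing time, and for small mismatch the threshold is given by a symmetric eigenvalue problem built from the potential. For a single gain vector with large mismatch, the two parts of Theorem \ref{T1} are not complementary, since one bounds $|\psi|$ and the other only its peaks. An exact criterion in that range remains open, as does the treatment of self-weights other than \eqref{lazy}.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{L1}}

The vector $\col\{u,v\}$ satisfies $(Q-\lambda I)\col\{u,v\}=0$ exactly when
\[
\big(s\alpha^{-1}+\lambda H+c(sI+\Delta)\big)u+(sI+\Delta)v=0,\qquad
s\alpha^{-1}v=(sI+\Delta)u .
\]
For $s\ne0$, the second equation determines $v$ from $u$, and the first becomes \eqref{qep}. This proves (a). For $\lambda=-1$, the matrix in \eqref{qep} is
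\[
(2I-\Delta)\alpha(2I-\Delta)+4\alpha^{-1}+2c(2I-\Delta)+2H ,
\]
which is positive definite. This proves (b).

For (c), suppose that $N\col\{u,v\}=0$. Then $\Delta u=0$ and $Hu+\Delta v=0$. Taking the inner product with $u$ gives $\ip u{Hu}=0$, so $Hu=0$ and $\Delta v=0$. Thus
\[
\ker(Q-I)=\ker N=\{\col\{u,v\}: Hu=0,\ \Delta u=\Delta v=0\},
\]
which does not depend on the gains. The adjoint of $N$ also vanishes on this space. If $y\in\ker N$ lies in the range of $Q-I$, then $Gy$ lies in the range of $N$. Hence $\ip y{Gy}=0$ and $y=0$. So the eigenvalue $1$ is semisimple. \qed

\subsection*{Proof of Lemma \ref{L2}}

Choose a nonconstant $\phi\in\mathbb R^m$ with $q(\phi)>(c+2\alpha_0)\cE(\phi)$, and put
\[
k_0=\ip\phi{S\phi}>0,\qquad k_1=\ip\phi{C\phi}-2\ip{\psi\phi}{S\phi}.
\]
By \eqref{key}, $k_0>k_1$. For $\epsilon>0$, give agent $i$ the row
\[
A_i=\sqrt{d_i}\,[\,-\epsilon\phi_i\quad 1\,].
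\]
These rows have rank two because $\phi$ is nonconstant.

\medskip\noindent\emph{Step 1: the limit $\bar c\to\infty$.}
List the first coordinates of all agents before the second ones, and let $T=\left[\begin{smallmatrix}I&0\\\epsilon\phi&I\end{smallmatrix}\right]$. Multiplying the matrix in \eqref{qep} by $T'$ on the left and by $T$ on the right gives
\[
\begin{bmatrix}F(s,\epsilon)&\epsilon\phi M(s)\\ \epsilon M(s)\phi&M(s)+\bar c\lambda sI\end{bmatrix},
\qquad F(s,\epsilon)=M(s)+\epsilon^2\phi M(s)\phi .
\]
As $\bar c\to\infty$, its determinant divided by $(\bar c\lambda s)^m$ tends to $\det F(s,\epsilon)$, locally uniformly in the region $|1+s|>1$. The limit is a nonzero polynomial in $s$, because the leading coefficient of $F$ is invertible.

Suppose that this polynomial has a zero in that region. By Hurwitz's theorem and Lemma \ref{L1}(a), for all large $\bar c$ the matrix $Q$ has an eigenvalue of modulus greater than one, with an eigenvector whose $x$-part is nonzero. The real initial deviations for which $x(t)$ stays bounded then form a proper subspace, as required. So it suffices to find such a zero for one $\epsilon>0$.

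\medskip\noindent\emph{Step 2: reduction to a scalar equation.}
In this step we use the bilinear form $(u,v)=\sum_i\pi_iu_iv_i$, for which $F$ is symmetric. Let $v(s)={\bf 1}-s\psi$. Since $\alpha_i(1-f_i)=\alpha_0$,
\[
M(s)v(s)=s\Delta\alpha({\bf 1}-f)+O(|s|^2)=O(|s|^2).
\]
Next we expand $(v,Mv)$, using
\begin{align*}
(v,Sv)&=s^2\av{\alpha f^2},\\
(v,Cv)&=-2s\av{\alpha f}+s^2\big(2\av{\alpha f\psi}+c\,\cE(\psi)\big),\\
(v,Bv)&=\av B-2s\av{B\psi}+O(|s|^2).
\end{align*}
We have $\av{\alpha(1-f)^2}=\alpha_0$, $\av\psi=0$ and $\av{\alpha^{-1}\psi}=-\cE(\psi)/\alpha_0$. It follows that
\[
(v,Mv)=\mu s^2+\mu_1s^3+O(|s|^4),\qquad
\mu=\alpha_0+\alpha_0^{-1}+c,\qquad \mu_1=(c+2/\alpha_0)\,\cE(\psi)\ge0 .
\]
Also $(\phi v,M\phi v)=k_0+k_1s+O(|s|^2)$.

Represent the form of $F$ in a basis consisting of $v(s)$ and a real basis of the vectors of mean zero. The block belonging to the latter is invertible near $(s,\epsilon)=(0,0)$, since $S$ is positive definite on that subspace. The off-diagonal blocks are $O(|s|^2+|\epsilon|^2)$. Therefore, near the origin, $F$ is singular exactly when the Schur complement vanishes. This complement is an analytic function of the form
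\[
\mu s^2+\mu_1s^3+\epsilon^2(k_0+k_1s)+O\big((|s|^2+|\epsilon|^2)^2\big).
\]

\medskip\noindent\emph{Step 3: the unstable zero.}
Substitute $s=\epsilon\zeta$ and divide by $\epsilon^2$. This gives the analytic equation
\[
\mu\zeta^2+k_0+\epsilon(\mu_1\zeta^3+k_1\zeta)+O(\epsilon^2)=0 .
\]
At $\epsilon=0$ it has the simple zero $\zeta={\rm i}\omega$, where $\omega=\sqrt{k_0/\mu}$. The implicit function theorem yields a zero
\[
\zeta={\rm i}\omega-\epsilon\,\frac{k_1-\mu_1\omega^2}{2\mu}+O(\epsilon^2).
\]
For the corresponding $s$,
\[
|1+s|^2=1+\frac{\epsilon^2}{\mu}\big(k_0-k_1+\mu_1\omega^2\big)+O(\epsilon^3).
\]
Since $k_0>k_1$ and $\mu_1\ge0$, this exceeds one for all small $\epsilon>0$. \qed

\subsection*{Proof of Lemma \ref{L3}}

Write $\lambda=1+s$. By Lemma \ref{L1}, $s$ is not real and \eqref{qep} has a solution with $\|u\|=1$. Put $\cE=\cE(u)$ and $\cH=\ip u{Hu}\ge0$. The inner product of \eqref{qep} with $u$ is the real quadratic equation
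\[
s^2\big(\ip u{Bu}+\cH\big)+s\big(\ip u{Cu}+\cH\big)+\ip u{Su}=0 .
\]
Its roots are $s$ and $\bar s$, and $2\re s=-|s|^2$ because $|\lambda|=1$. Comparing coefficients,
\begin{equation}\label{vieta}
\ip u{Cu}+\cH=\ip u{Su}=|s|^2\big(\ip u{Bu}+\cH\big).
\end{equation}

\medskip\noindent\emph{Step 1: bounds on $\cE$ and $s$.}
Both $c+2\alpha_0-a$ and every $\alpha_i+c$ are at least $a(\gamma-2\nu)\ge a\gamma/2$. Also $\ip u{Su}\le a\cE$ and $|\ip{fu}{\alpha\Delta u}|\le a\nu\sqrt\cE$. The first equality in \eqref{vieta}, together with \eqref{Cform}, gives $a\gamma\cE/2\le2a\nu\sqrt\cE$. The second gives $|s|^2a\gamma/2\le a\cE$. Hence $\cE>0$, and
\begin{equation}\label{apriori}
\sqrt\cE\le\frac{4\nu}{\gamma},\qquad
|s|^2\le\frac{2\cE}{\gamma}\le\frac{32\nu^2}{\gamma^3},\qquad
\gamma|s|\le6\nu .
\end{equation}

\medskip\noindent\emph{Step 2: testing with $\psi u$.}
By \eqref{key} and \eqref{vieta},
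$(c+2\alpha_0)\cE+\cH=q(u)-2\re\ip{\psi u}{Su}$. Substituting for $Su$ from \eqref{qep} gives
\begin{equation}\label{three}
(c+2\alpha_0)\cE+\cH\le\Theta\cE
+2\re\big[s^2\ip{\psi u}{Bu}+\lambda s\ip{\psi u}{Hu}+s\ip{\psi u}{Cu}\big].
\end{equation}
We bound the contributions of the three terms in the bracket, including the factor $2$.

Define $\chi=|\ip{\psi u}{Bu}|/\ip u{Bu}$. Since $B$ is diagonal, $\chi\le p$. By \eqref{vieta}, the first term contributes at most $2\chi a\cE$.

Since $H$ is block diagonal, $\ip{\psi u}{Hu}$ is real and has modulus at most $p\cH$. Moreover $|\re(\lambda s)|=|\re(s+s^2)|\le\frac32|s|^2$. So the second term contributes at most $3p|s|^2\cH$. This is at most $\cH$, because $3p|s|^2\le96p\nu/\gamma\le1$.

The third term contributes at most
\begin{equation}\label{third}
p|s|^2\|Cu\|+2|s|\,\big|\im\ip{\psi u}{Cu}\big| .
\end{equation}
From $Cu=(\alpha+\alpha_0I+cI)\Delta u+\Delta(\alpha-\alpha_0I)u$ and \eqref{apriori} we get $\|Cu\|\le2a\gamma\sqrt\cE+a\nu\le9a\nu$. The first part of \eqref{third} is therefore at most $18ap\nu\cE$.

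\medskip\noindent\emph{Step 3: the imaginary part.}
For $i\ne j$ we have $C_{ij}=-P_{ij}(\alpha_i+\alpha_j+c)$. Since $\pi_iC_{ij}$ is symmetric in $i,j$ and $\im(u_i^*u_j)$ is antisymmetric,
\[
\im\ip{\psi u}{Cu}=\tfrac12\sum_{i,j}\pi_iC_{ij}(\psi_i-\psi_j)\im\big(u_i^*(u_j-u_i)\big).
\]
By the Cauchy--Schwarz inequality its modulus is at most $2a\gamma\sqrt{J\cE}$, where
\[
J=\tfrac12\sum_{i,j}\pi_iP_{ij}(\psi_i-\psi_j)^2|u_i|^2 .
\]
We estimate $J$ by the usual argument for a Caccioppoli inequality. Let $h=\psi+p{\bf 1}$, so that $0\le h_i\le2p$ and $\Delta h=f$. Then
\[
\tfrac12\sum_jP_{ij}(h_i-h_j)^2=h_if_i-\tfrac12(\Delta h^2)_i ,
\]
and $h_if_i\le2p\nu$ by \eqref{basic}. Multiply by $\pi_i|u_i|^2$ and sum over $i$ to obtain
\begin{align*}
J&\le2p\nu+\tfrac14\sum_{i,j}\pi_iP_{ij}\,\big||u_i|^2-|u_j|^2\big|\,|h_i^2-h_j^2|\\
&\le2p\nu+2p\sum_{i,j}\pi_iP_{ij}\,|u_i|\,|h_i-h_j|\,|u_i-u_j|
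\ \le\ 2p\nu+4p\sqrt{J\cE}.
\end{align*}
Thus $\sqrt J\le\sqrt{2p\nu}+4p\sqrt\cE$. By \eqref{apriori}, the second part of \eqref{third} is at most
\[
4a\gamma|s|\sqrt\cE\,\big(\sqrt{2p\nu}+4p\sqrt\cE\big)\le a\big(8\sqrt{\gamma p\nu}+96p\nu\big)\cE .
\]
Insert all these bounds in \eqref{three}, cancel $\cH$, and divide by $\cE$. The result is \eqref{master}.

\medskip\noindent\emph{Step 4: the second bound on $\chi$.}
Let $\sigma\le1/2$ and $\mu=\alpha_0+\alpha_0^{-1}+c$. Since $\alpha_i=\alpha_0/(1-f_i)$, we have $|B_{ii}-\mu|\le2\sigma\mu$ and $B_{ii}\ge\mu/2$. Let $\bar u$ have all its blocks equal to $\sum_i\pi_iu_i$. Because $\av\psi=0$,
\[
|\ip{\psi u}u|=\Big|\sum_i\pi_i\psi_i\big(|u_i|^2-|\bar u_i|^2\big)\Big|
\le2p\|u-\bar u\|\le2p\sqrt{\trel\,\cE}\le8p\sigma\sqrt{\trel}.
\]
Hence $\chi\le2\big(8p\sigma\sqrt{\trel}+2p\sigma\big)\le20p\sigma\sqrt{\trel}$. \qed

\subsection*{Proof of Corollary \ref{C1}}

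For the gains \eqref{pattern},
\begin{equation}\label{patternpsi}
\alpha_0=\frac g{1-\delta\av e},\qquad
f=\frac{\delta(e-\av e{\bf 1})}{1-\delta\av e},\qquad
\psi=\frac{\delta Ze}{1-\delta\av e}.
\end{equation}
If $|\delta|\le1/2$, then $2g/3\le\alpha_i\le2g$. In particular $1+c/a\ge\frac12(1+c/g)$ and $\frac32+c/\alpha_j\le\frac32(1+c/g)$. We always have $\|\psi\|_\infty\le2|\delta|\,\|Ze\|_\infty$, and for one of the two signs of $\delta$ we have $\max_j\psi_j\ge\frac23|\delta|\,\|Ze\|_\infty$. The bounds on $\delta^*(e)$ now follow from Theorem \ref{T1}.

The supremum of $\|Ze\|_\infty$ over all patterns is $\|Z\|_\infty$, so it remains to show that $\|Z\|_\infty\asymp\tmix$. This equivalence is classical \cite[Chapter 4]{AF}, and we recall a short derivation. For $t\ge k\tmix$, every row of $P^t$ is within $2^{-k}$ of $\pi'$ in total variation \cite[Chapter 4]{LP}. Summing over $t$ gives $\|Z\|_\infty\le4\tmix$.

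For the converse we use Theorem 1.1 of \cite{PS}. It gives an absolute constant $C_0$ such that every finite irreducible reversible chain with holding probabilities $1/2$ satisfies
\[
\tmix\le C_0\max\{\mathbb E_iT_U:\ 1\le i\le m,\ \pi(U)\ge1/4\},
\]
where $T_U$ is the time at which the chain $X_t$ first visits $U$. Let $h=Z{\bf 1}_U$, where ${\bf 1}_U$ is the indicator of $U$. Outside $U$ we have $Ph-h=\pi(U)$, so $h(X_t)-t\pi(U)$, stopped at $T_U$, is a martingale. Optional stopping gives $\pi(U)\,\mathbb E_iT_U\le2\|Z\|_\infty$. Therefore $\tmix\le8C_0\|Z\|_\infty$. \qed

\subsection*{Proof of Corollary \ref{C2}}

On the ring, $(\Delta u)_i=\frac14(2u_i-u_{i-1}-u_{i+1})$ and $\trel=1/\sin^2(\pi/m)$. Formula \eqref{Zring} holds because its columns have mean zero and satisfy $\Delta Z=I-{\bf 1}{\bf 1}'/m$. Consequently
\[
\frac{\|Z\|_\infty}{m^2}\longrightarrow2\int_0^1\Big|x^2-x+\frac16\Big|\,dx=\frac2{9\sqrt3}.
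\]
Fix $\xi>0$ and let $|\delta|\le\xi/\|Z\|_\infty$. The following estimates are uniform in such $\delta$ and in the pattern $e$. By \eqref{patternpsi}, $\alpha_0\to g$, $\|f\|_\infty=O(m^{-2})$ and $\|\psi\|_\infty\le\xi+o(1)$. Hence $\varrho=O(1/m)$. The differences $\psi_{i+1}-\psi_i$ sum to zero, and consecutive ones differ by at most $4\|f\|_\infty$. So they are all $O(1/m)$. As in \eqref{basic}, it follows that
\[
\|\Delta_\psi\phi-\psi\Delta\phi\|=O(1/m)\sqrt{\cE(\phi)} .
\]

We claim that $\theta(\psi)=1+2\max_i\psi_i+o(1)$. The upper bound follows from the last display, since $\max_i\psi_i\ge0$ and $\|\Delta\phi\|^2\le\cE(\phi)$. For the lower bound, let $\phi$ alternate between $1$ and $-1$ on $\lfloor\sqrt m\rfloor$ consecutive agents that include a maximizer of $\psi$, and let it vanish elsewhere. Then $\Delta\phi=\phi$ at all but four agents, so $\|\Delta\phi\|^2/\cE(\phi)\to1$. On the support of $\Delta\phi$, the potential is within $O(m^{-1/2})$ of its maximum. This proves the claim.

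The supremum of $\max_i\psi_i$ over the permitted $\delta$ and $e$ is $\xi+o(1)$; it is approached by taking $e_j={\rm sign}\,Z_{1j}$ and the largest $\delta$. Now apply Theorem \ref{T2} for large $m$. If $1+2\xi<2+c/g$, all these gains give unconditional convergence. If $1+2\xi>2+c/g$, some of them admit divergent data. Thus $\delta^*\|Z\|_\infty\to\frac12(1+c/g)$, which is the assertion. \qed

\end{document}
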